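# Finite-Mode Langevin Dynamics: When the Projected Drift Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods for Langevin dynamics rebuild the drift from finitely many eigenfunctions of the generator, at the price of a truncation error. We ask for which potentials this error is zero. On the line, the only polynomial examples are harmonic. We prove that such potentials are nevertheless dense. Every smooth one-dimensional potential with discrete spectrum is a limit of potentials whose projected drift is exact and whose spectral gap is unchanged. The forces converge locally uniformly, and the Boltzmann measures converge in total variation. For these systems the state lies in a finite-dimensional Koopman-invariant subspace, which is impossible for the corresponding multi-well flows without noise. We also determine the cost of multistability: a potential with $k$ wells needs at least $2k-1$ modes, and this number is attained with arbitrarily high barriers. The proofs combine Chebyshev systems of eigenfunction derivatives with a fixed-point argument.

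## 1 Introduction

The long-time behaviour of a Langevin system is usually summarized by a few eigenpairs of its **infinitesimal generator**. Kostic et al. [11] recently used the same eigenpairs to rebuild the force. The force is the generator applied to the position, so they expand the position in the leading eigenfunctions and apply the generator term by term. The result is the **projected drift**. Their error bound [11, Theorem 4.1] has one part for learning the retained modes and one for discarding the others. More data do not reduce the second error. It vanishes for a harmonic potential, where the centred position is itself an eigenfunction. This raises a question:

> *Can the projected drift of a nonlinear Langevin system be exact?*

There are reasons to expect a negative answer. Exactness requires infinitely many coefficients to vanish, in a basis that itself depends on the potential. It also places the state in a finite-dimensional invariant space of observables, and noise-free confining flows with several equilibria have no such space [12]. Known stochastic constructions adapt the diffusion coefficient to the target [3, 8], which is not possible when the noise is constant.

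We show that in dimension one the answer is positive arbitrarily close to every landscape. We call the exact systems **finite-mode potentials**. The main difficulty lies in the tails: a truncated eigenfunction series is accurate where the Boltzmann measure has mass, but it may have the wrong sign far away. We repair the tails with a generalized Chebyshev polynomial and then make the repair self-consistent. App. A compares the results with earlier work.

**Contributions.** *(i) Density:* finite-mode potentials approximate every one-dimensional potential with discrete spectrum, at the same temperature and with the same spectral gap. *(ii) Structure:* every finite-mode potential is asymptotically quadratic, and its number of modes bounds its number of critical points. *(iii) Sharp mode count:* the least number of leading modes compatible with $k$ wells is $2k-1$, however high the barriers are required to be.

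**Paper organization.** Sec. 2 states the problem and Sec. 3 describes the construction. Sec. 4 gives the main results and Sec. 5 gives examples. The proofs are in the appendix.

## 2 Background and problem setup

**Langevin dynamics and its spectrum.** For $U\in C^\infty(\mathbb R)$ and $\beta>0$, consider

$$dX_t=-U'(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t,\qquad L=\beta^{-1}\partial_x^2-U'\partial_x,\qquad \pi(dx)\propto e^{-\beta U(x)}dx .$$

All potentials are assumed to satisfy the following condition.

**(DS)** *Discrete spectrum.* The function $e^{-\beta U}$ is integrable, and $L$ has discrete spectrum in $L^2_\pi$.

This holds, for example, if $U'(x)\to\pm\infty$ as $x\to\pm\infty$. We write $L\psi_n=-\lambda_n\psi_n$ with $0=\lambda_0<\lambda_1<\cdots$, so our $\lambda_n$ have the opposite sign to those of [11]. Let $V_m=\operatorname{span}(\psi_0,\dots,\psi_m)$, and let $P_m$ be the orthogonal projector onto $V_m$.

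**Projected drift.** The coordinate $x$ lies in $L^2_\pi$ by the Poincaré inequality. Write $x=\sum_n c_n\psi_n$ with orthonormal $\psi_n$. Since $U'=-Lx$, the projected gradient of [11] is

$$G_m=-LP_mx=\sum_{n=1}^m\lambda_nc_n\psi_n .$$

**Finite-mode potentials.** We call $U$ *finite-mode* if $G_m=U'$ for some $m$. The least such $m$ is its *order*. We have

$$G_m=U'\iff x\in V_m .$$

Indeed, $G_m=U'$ says that $x-P_mx$ is a square-integrable solution of $Lf=0$. Such a solution is constant, and this one has mean zero.

For a potential of order $m$, the conditional mean and the stationary autocovariance are finite sums:

$$\mathbb E[X_t\mid X_0=x]=\sum_{n=0}^m c_ne^{-\lambda_nt}\psi_n(x),\qquad \operatorname{Cov}(X_0,X_t)=\sum_{n=1}^m c_n^2e^{-\lambda_nt}. \tag{1}$$

## 3 Construction methodology

Replacing $U$ by $\beta U$ and $x$ by $\sqrt{\beta\lambda_1}\,x$, and rescaling time, reduces all statements to $\beta=\lambda_1=1$. We use this normalization here and in the proofs.

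**The construction in a nutshell.** (1) We use the slowest eigenfunction as coordinate, so that the unknown becomes one positive function $a$. (2) We replace $a$ by a combination of derivatives of the eigenfunctions that it generates, and look for a fixed point.

**Step 1. The slowest mode as coordinate.** For a positive continuous function $a$, set

$$\mathcal L_a=a^{-2}\partial_z^2-z\,\partial_z,\qquad S_a(z)=\int_0^z y\,a(y)^2\,dy,\qquad w_a=a^2e^{-S_a}.$$

Then $\mathcal L_af=w_a^{-1}(e^{-S_a}f')'$ and $\mathcal L_az=-z$. Define $\xi_a$ and $U_a$ by

$$\xi_a(z)=\int_0^z a(y)\,dy,\qquad U_a(\xi_a(z))=S_a(z)-\ln a(z). \tag{2}$$

If $a$ is smooth and bounded away from zero, then $\xi_a$ is a diffeomorphism of $\mathbb R$, and

$$U_a'\circ\xi_a=za-a'/a^2=-\mathcal L_a\xi_a. \tag{3}$$

Thus $x=\xi_a(z)$ carries $\mathcal L_a$ to the Langevin generator of $U_a$, and $w_a\,dz$ to $e^{-U_a}dx$.

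Let $V_N[a]$ be the span of the eigenfunctions $\psi_0,\dots,\psi_N$ of $\mathcal L_a$ in $L^2(w_a)$. Write $V_N'[a]$ and $V_N''[a]$ for the spaces of first and second derivatives of its elements. Then $U_a$ has order at most $N$ exactly when

$$a\in V_N'[a]. \tag{4}$$

**Step 2. Self-consistency.** Fix $I=[p,q]$ with $p<0<q$, and constants $0<\alpha\le A$. Let $\mathcal A=\mathcal A(I,\alpha,A)$ be the set of $a\in C(\mathbb R)$ satisfying two conditions.

**(BC)** *Bounded core.* $\alpha\le a\le A$ on $I$.

**(QM)** *Quasi-monotone tails.* $a(y)\ge a(z)/2$ whenever $q\le z\le y$ or $y\le z\le p$.

The set $\mathcal A$ is convex, and it is closed in $C(\mathbb R)$ for locally uniform convergence. It imposes no upper bound outside $I$. This matters because our corrections grow there at a rate that depends on $N$, while $N$ must be chosen uniformly over the class.

**Theorem 3.1.** *Let $\mathcal K\subset\mathcal A$ be nonempty, closed and convex, and let $\mathcal B\subset\mathcal K$ be closed. Suppose that, for some $N$, the set $\mathcal B\cap V_N'[a]$ is nonempty and convex for every $a\in\mathcal K$. Then some $a\in\mathcal B$ satisfies (4). This $a$ is smooth, and $U_a$ is a finite-mode potential of order at most $N$ with $\lambda_1=1$.*

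The proof is in App. C. Our two existence results come from two choices of $\mathcal K$ and $\mathcal B$.

## 4 Exactness guarantees

The main result is proved in App. D.

**Theorem 4.1 (Density).** *Let $U\in C^\infty(\mathbb R)$ satisfy (DS). There are finite-mode potentials $U_j$, at the same inverse temperature $\beta$, such that:*

1. *$U_j\to U$ and $U_j'\to U'$ uniformly on compact sets;*
2. *the Boltzmann measures of $U_j$ converge to $\pi$ in total variation;*
3. *$\lambda_1(U_j)=\lambda_1(U)$ for every $j$.*

The theorem needs no symmetry or analyticity, and $U$ need not be close to quadratic. It differs from the elementary convergence $G_m\to U'$, in which the approximations are built from the eigenfunctions of $U$. Here $U_j'$ is a finite combination of the eigenfunctions of $U_j$ itself, on the whole line.

The next two results, proved in App. E, describe what exactness requires.

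**Theorem 4.2 (Structure).** *Let $U$ be finite-mode of order $m$. Then $m$ is odd, $U$ has at most $m$ critical points, and*

$$\lim_{|x|\to\infty}U'(x)/x=\lambda_m .$$

*In particular, if $U$ has $k$ local minima, then $m\ge 2k-1$.*

**Theorem 4.3 (Sharp mode count).** *For every $\beta>0$, $k\ge2$ and $H>0$, there is an even finite-mode potential of order $2k-1$ with exactly $k$ local minima and $k-1$ local maxima. Every local maximum exceeds every local minimum by at least $H/\beta$, and $\lambda_{2k-1}/\lambda_1\ge H^2/4$.*

By Theorem 4.2, the convergence of forces in Theorem 4.1 cannot be uniform on $\mathbb R$ in general. The theorem also separates kinetic reconstruction from force reconstruction. A landscape with $k$ wells has $k-1$ slow modes at low temperature, but an exact force always needs at least $k$ further modes. Theorem 4.3 shows that $k$ further modes can suffice.

## 5 Examples

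**Polynomial potentials.** By Theorem 4.2, a finite-mode polynomial is quadratic. In particular, the quartic double well has a nonzero truncation error for every $m$. By Theorem 4.1, it is still a limit of potentials with no truncation error.

**A bi-exponential double well.** Take $k=2$ and $\beta=1$ in Theorem 4.3. By parity, $x=c_1\psi_1+c_3\psi_3$, so both sums in (1) consist of two exponentials. The ratio of their rates can be arbitrarily large.

The identity $(L+\lambda_1)(L+\lambda_3)x=0$ can be integrated once. After adding a constant to $U$, the function $\varphi=e^{-U/2}$ solves

$$-2\varphi''-\tfrac12\lambda_1\lambda_3\,x^2\varphi=(\lambda_1+\lambda_3)\,\varphi\ln\varphi^2 .$$

This is the stationary logarithmic Schrödinger equation with a repulsive harmonic potential [6, 16]. The two Gaussian solutions of Carles and Su [6] correspond to $U'=\lambda_1x$ and $U'=\lambda_3x$. Our double well gives a positive solution with two bumps.

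**Removing the noise.** For the potentials of Theorem 4.3, the flow $\dot x=-U'(x)$ has bounded forward orbits and $2k-1$ equilibria. By [12, Corollary 3], no continuous injective map sends it into a finite-dimensional linear flow. The exact linear model (1) therefore depends on the noise.

**Separable systems.** Let $U(x)=\sum_{i=1}^dU^{(i)}(x_i)$ on $\mathbb R^d$. If every summand is finite-mode, each coordinate is a finite sum of eigenfunctions of the full generator. Applying Theorem 4.1 to each summand extends it to separable potentials in every dimension.

## 6 Conclusions

We asked when the projected drift has no truncation error. In dimension one, exactness forces quadratic tails and at least one mode per critical point. It places no restriction on which landscapes can be approximated:

> *Every one-dimensional Langevin system with discrete spectrum is close to one whose conditional mean follows an exact finite linear model.*

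**Limitations.** The proofs use compactness and give no bound on the order needed for a given accuracy. They also rely on counting zeros, so they do not cover non-separable potentials in higher dimension or dynamics on spheres. Density in those settings remains open.

# Appendix

- App. A discusses related work.
- App. B collects the classical tools.
- App. C proves spectral estimates that are uniform over $\mathcal A$, and Theorem 3.1.
- App. D proves Theorem 4.1.
- App. E proves Theorems 4.2 and 4.3.

Throughout, $\|f\|_J$ is the supremum norm on an interval $J$. Zeros are counted without multiplicity.

## A Related work and positioning

| Setting | Noise | Finite linear model containing the state |
|---|---|---|
| Flows with precompact orbits and finitely many (at least two) limit sets [12] | None | Impossible |
| Linear-drift diffusions with a given marginal [3] | Depends on the state | Exact, by choice of the noise |
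| Projected drift [11] | Constant | Approximate |
| **This paper** | **Constant** | **Exact for a dense set of potentials on $\mathbb R$** |

**Koopman-invariant subspaces.** Brunton et al. [5] studied finite-dimensional invariant subspaces that contain the state, and identified multiple equilibria as an obstacle. Arathoon and Kvalheim [1] showed that an extra hypothesis is needed. Liu, Ozay and Sontag [12] proved the obstruction for flows with precompact orbits and countably many limit sets. These works concern deterministic systems.

**Tractable scalar diffusions.** Bibby, Skovgaard and Sørensen [3] realize a prescribed marginal with a linear drift by solving for the diffusion coefficient. They obtain several exponentials by adding several diffusions. Forman and Sørensen [8] build multimodal models by transforming simple diffusions, which again makes the noise depend on the state.

Describing a scalar diffusion through its slowest eigenfunction, as in Step 1, is an established idea [10, 14]. It gives explicit eigenpairs, but does not make the expansion of the position terminate. To our knowledge, the density of potentials for which it terminates at constant noise has not been considered before.

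**Methods.** The zero count in Lemma B.1 is Sturm's theorem, and we adapt Liouville's proof [2] to the line. Lemma B.2 belongs to the classical theory of Chebyshev systems. The link between density of such a system and unboundedness of its extremal elements is developed in [4]. Theorem 4.1 resembles the density of finite-gap Hill potentials [13], although we use no inverse spectral theory. The new ingredients are the estimates that hold uniformly over $\mathcal A$ and their use to solve (4).

## B Background: Sturm–Liouville operators and Chebyshev systems

**Sturm–Liouville facts.** Let $\mathcal Lf=w^{-1}(\kappa f')'$ on $\mathbb R$, where $\kappa\in C^1$ and $w\in C^0$ are positive. Assume that $w$ is integrable and that $\sqrt{w/\kappa}$ is bounded away from zero. This covers both $L$ and $\mathcal L_a$ for $a\in\mathcal A$.

The function $s=\int_0^z\kappa^{-1}$ solves $\mathcal Ls=0$. By Cauchy–Schwarz,

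$$\Big(\int_1^Z\sqrt{w/\kappa}\Big)^2\le\int_1^Zs^2w\cdot\int_1^Z\frac{s'}{s^2}\le\frac1{s(1)}\int_1^Zs^2w .$$

Hence $s$ is not square integrable near $+\infty$, and likewise near $-\infty$. Both endpoints are therefore of limit-point type. We use the following standard consequences [15].

- **(S1)** For each real $\lambda$ and each endpoint, the solutions of $\mathcal Lf=-\lambda f$ that lie in $L^2(w)$ near that endpoint form a space of dimension at most one.
- **(S2)** $\mathcal L$ is self-adjoint on its maximal domain, and $\kappa(f'g-fg')\to0$ at $\pm\infty$ for $f,g$ in that domain. The form of $-\mathcal L$ is $\mathcal E(f)=\int f'^2\kappa$, defined for all locally absolutely continuous $f\in L^2(w)$ for which it is finite.
- **(S3)** Suppose that for every $\lambda>0$ and each endpoint, some solution of $\mathcal Lf=-\lambda f$ has no zeros near that endpoint. Then the spectrum is discrete.
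- **(S4)** If the spectrum is discrete, the eigenvalues are simple, and $\psi_n$ has exactly $n$ zeros, all simple.

Assume now that the spectrum is discrete. By (S2),

$$\kappa(\psi_n'\psi_j-\psi_n\psi_j')(z)=(\lambda_n-\lambda_j)\int_z^\infty\psi_n\psi_j\,w . \tag{5}$$

For $j<n$, it follows that $|\psi_n/\psi_j|$ increases beyond the last zeros of both functions. Thus $\psi_j/\psi_n$ has a finite limit at $+\infty$, and by reflection also at $-\infty$. Taking $n=1$ and $j=0$ shows that $\psi_1'$ never vanishes, because $\psi_1$ has mean zero and changes sign once.

**Lemma B.1.** *A nonconstant $f\in V_n$ has at most $n$ zeros, and $f'$ has at most $n-1$ zeros.*

*Proof.* We may assume that the coefficient $c_n$ of $\psi_n$ in $f$ is nonzero. Put $f_l=\lambda_n^{-l}(-\mathcal L)^lf$. As $l\to\infty$, all coefficients of $f_l$ other than $c_n$ tend to zero. The zeros of $\psi_n$ are simple, and the ratios $\psi_j/\psi_n$ are bounded near $\pm\infty$. So $f_l$ has exactly $n$ zeros for large $l$.

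Suppose that $f'$ has at least $r$ zeros. Since $\kappa f'\to0$ at $\pm\infty$, Rolle's theorem gives at least $r+1$ zeros of $\mathcal Lf$, and then at least $r$ zeros of $(\mathcal Lf)'$. By induction, every $f_l$ with $l\ge1$ has at least $r+1$ zeros. Hence $r\le n-1$. The bound for $f$ follows from Rolle's theorem. ∎

**Chebyshev elements.** A space of continuous functions on $\mathbb R$ of dimension $r$ is a *Haar space* if its nonzero elements have at most $r-1$ zeros.

**Lemma B.2.** *Let $E_1\subset E_2\subset\cdots$ be Haar spaces with $\dim E_r=r$. Each $E_r$ contains a unique function $C_r$ with $\|C_r\|_I=1$ that takes the values $C_r(t_j)=(-1)^{r-j}$ at some points $t_1<\dots<t_r$ of $I$. It has the following properties.*

*(a) $C_r>0$ on $[q,\infty)$, and $(-1)^{r-1}C_r>0$ on $(-\infty,p]$.*

*(b) On both half-lines, $|g|\le\|g\|_I\,|C_r|$ for every $g\in E_r$.*

*(c) For $l\ge r$, the ratio $|C_l/C_r|$ is nondecreasing in $|z|$ on each half-line.*

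*Proof.* Existence is clear for $r=1$. For $r>1$, take an element of $E_r\setminus E_{r-1}$ and subtract its best uniform approximation on $I$ from $E_{r-1}$. By the alternation theorem [4], the difference attains its norm with alternating signs at $r$ points. Normalize it to obtain $C_r$.

If $g\in E_r$ and $\|g\|_I<1$, each of $C_r\pm g$ has $r-1$ zeros in $(t_1,t_r)$ and therefore no others. Taking $g=0$ gives (a), and general $g$ gives (b). By (a) and (b), two candidates for $C_r$ agree on $[q,\infty)$, so they are equal.

For (c), it suffices to treat $l=r+1$ on the right half-line. The ratio $\rho=C_{r+1}/C_r$ is continuous on $[t_r,\infty)$. It satisfies $\rho(t_r)\le1$, and $\rho\ge1$ on $[q,\infty)$ by (a) and (b). For $c>1$, the function $cC_r-C_{r+1}$ has $r-1$ zeros in $(t_1,t_r)$. So $\rho$ takes the value $c$ at most once on $[t_r,\infty)$. If $\rho(z_1)>\rho(z_2)$ with $q\le z_1<z_2$, any value strictly between them would be taken twice. ∎

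## C Uniform spectral bounds and the fixed point

In this section, constants are independent of $a\in\mathcal A$. We drop the subscript $a$, and normalize the eigenfunctions of $\mathcal L_a$ by $\psi_n(0)^2+\psi_n'(0)^2=1$.

### C.1 Preliminaries

Conditions (BC) and (QM) give $a\ge\alpha/2$ on $\mathbb R$, so $S(z)\ge\alpha^2z^2/8$. Since $zw=S'e^{-S}$,

$$\int_\zeta^\infty w\le\frac{e^{-S(\zeta)}}{\zeta}\qquad(\zeta>0), \tag{6}$$

and similarly on the left. Each moment of $w$ is therefore bounded uniformly over $\mathcal A$.

We also need an identity. If $f\in C^2$ and $\mathcal Lf\in C^1$, differentiating $a^{-2}f''=\mathcal Lf+zf'$ gives

$$\big(e^{-S}a^{-2}f''\big)'=e^{-S}\,(\mathcal Lf+f)' . \tag{7}$$

### C.2 Eigenfunction and eigenvalue bounds

**Lemma C.1.** *For $a\in\mathcal A$, the spectrum of $\mathcal L_a$ is discrete, with $\lambda_1=1$ and $\psi_1=z$. For each $\Lambda\ge1$ there are $C,c>0$ such that, whenever $\lambda_n\le\Lambda$,*

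*(i) $|\psi_n|+|\psi_n'|+|\psi_n''|\le C(1+|z|)^{2\Lambda}$ on $\mathbb R$;*

*(ii) $\lambda_n-\lambda_j\ge c$ for all $j<n$.*

*Moreover, $\sup_{a}\lambda_n<\infty$ for each $n$, and $\inf_{a}\lambda_n\to\infty$ as $n\to\infty$.*

*Proof.* **Step 1: Tails.** Let $z_+$ be the least $z\ge q$ with $za(z)\ge5\sqrt\Lambda$. Define $z_-\le p$ symmetrically. The numbers $|z_\pm|$, and the values of $a$ on $[z_-,z_+]$, are bounded in terms of $\Lambda$ and $\mathcal A$. By (QM), $z^2a(z)^2>4\Lambda$ outside $(z_-,z_+)$.

Let $0<\lambda\le\Lambda$. For $\theta=zf'/f$, the equation $\mathcal Lf=-\lambda f$ becomes

$$z\theta'=\theta-\theta^2+z^2a^2(\theta-\lambda).$$

On $[z_+,\infty)$, the right side is negative at $\theta=0$ and positive at $\theta=2\lambda$. So the interval $[0,2\lambda]$ is invariant as $z$ decreases. Solve backwards from $\theta(Z)=\lambda$ and let $Z\to\infty$ along a subsequence. This gives a solution with $0\le\theta\le2\lambda$ on all of $[z_+,\infty)$.

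The corresponding $f$ has no zeros there and grows at most like $z^{2\lambda}$, so it lies in $L^2(w)$ near $+\infty$. The same argument applies on the left. By (S3), the spectrum is discrete. By (S1), every eigenfunction $\psi$ with $0<\lambda\le\Lambda$ satisfies

$$\psi\ne0,\qquad 0\le z\psi'/\psi\le2\Lambda\qquad\text{outside }(z_-,z_+). \tag{8}$$

The eigenfunction $z$ has one zero, so it is $\psi_1$ by (S4).

**Step 2: Growth.** Gronwall's inequality on $[z_-,z_+]$, followed by (8), gives (i) for $\psi$ and $\psi'$. On $I$, the eigenvalue equation then bounds $\psi''$.

The function $a^{-2}\psi''=z\psi'-\lambda\psi$ grows polynomially. Integrating (7) from $z$ to $\infty$ therefore gives

$$\psi''(z)=(\lambda-1)\,a(z)^2\int_z^\infty\psi'(y)\,e^{S(z)-S(y)}\,dy .$$

For $y\ge z\ge q$, condition (QM) gives $S(y)-S(z)\ge\frac q4\,a(z)^2(y-z)$. Substituting $t=a(z)^2(y-z)$, we get

$$|\psi''(z)|\le C\int_0^\infty\big(1+z+4t/\alpha^2\big)^{2\Lambda}e^{-qt/4}\,dt\le C(1+z)^{2\Lambda}.$$

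The left tail is handled in the same way. This proves (i).

**Step 3: Separation.** Since $\lambda_1=1$, we may assume $j\ge1$. Put $d=\lambda_n-\lambda_j$. By (5) at $z=0$ and by (i), the unit vectors $(\psi_n(0),\psi_n'(0))$ and $(\psi_j(0),\psi_j'(0))$ have determinant at most $Cd$ in absolute value. After a change of sign, they differ by at most $Cd$. Gronwall's inequality then gives $|\psi_n-\psi_j|\le Cd$ on $[z_-,z_+]$.

Gronwall's inequality also bounds $|\psi_n|+|\psi_n'|$ from below at $z_\pm$. With (8), this gives $|\psi_n(z_\pm)|\ge c$. If $d$ is small, $\psi_n$ and $\psi_j$ thus have the same sign at $z_\pm$, and hence on both tails.

Finally, $\int_I\psi_n^2w\ge c$, by the normalization at $0$ and the bound on $\psi_n''$. For small $d$, orthogonality now yields

$$0=\int\psi_n\psi_jw\ge\int_{z_-}^{z_+}\psi_n\psi_jw\ge c-Cd .$$

This proves (ii).

By (ii), the number of eigenvalues below $\Lambda$ is uniformly bounded, so $\inf_a\lambda_n\to\infty$. The min–max principle, with test functions supported in $I$, gives $\sup_a\lambda_n<\infty$. ∎

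**Lemma C.2.** *For each $N$ there is $K_N$ such that, for all $a\in\mathcal A$ and $f=\sum_{n=0}^Nc_n\psi_n$,*

$$\sum_{n=1}^N|c_n|\le K_N\|f'\|_I,\qquad\sum_{n=2}^N|c_n|\le K_N\|f''\|_I .$$

*Proof.* Suppose the first bound fails. Then there are $a_i\in\mathcal A$ and $f_i\in V_N[a_i]$ with $\sum_{n\ge1}|c_n^i|=1$ and $\|f_i'\|_I\to0$. By Lemma C.1, we can pass to a subsequence along which:

- the coefficients $c_n^i$, for $n\geq1$, converge to numbers $c_n$;
- the eigenvalues converge to distinct numbers $\mu_0=0,\mu_1,\dots,\mu_N$;
- the eigenfunctions converge in $C^1(I)$ to nonzero functions $\phi_n$;
- $a_i^2$ converges weak-* in $L^\infty(I)$ to some $\omega\ge\alpha^2$.

Each $\phi_n$ satisfies $\omega^{-1}\phi_n''-z\phi_n'=-\mu_n\phi_n$ almost everywhere on $I$. The $\mu_n$ are distinct, so $\phi_0=1,\phi_1,\dots,\phi_N$ are linearly independent on $I$. But $\sum_{n\ge1}c_n\phi_n$ is constant on $I$ and $\sum_{n\ge1}|c_n|=1$, a contradiction.

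The second bound follows by applying the first to $f-f'(0)z$. ∎

**Lemma C.3.** *For $a\in\mathcal A$, the spaces $V_n'[a]$ $(n\ge1)$ and $V_n''[a]$ $(n\ge2)$ are Haar spaces of dimensions $n$ and $n-1$.*

*Proof.* The dimensions follow from $V_1=\operatorname{span}(1,z)$. The claim for $V_n'$ is Lemma B.1.

Let $f\in V_n$ with $f''\not\equiv0$. Then $\mathcal Lf+f$ is a nonconstant element of $V_n$, and $e^{-S}a^{-2}f''\to0$ at $\pm\infty$. If $f''$ has at least $r$ zeros, (7) and Rolle's theorem give at least $r+1$ zeros of $(\mathcal Lf+f)'$. By Lemma B.1, $r\le n-2$. ∎

We write $Q_n\in V_n'[a]$ and $T_n\in V_n''[a]$ for the Chebyshev elements given by Lemma B.2. Note that $Q_1=1$. For odd $n$, the function $Q_n$ is positive on both tails, while $T_n$ is positive on the right tail and negative on the left.

### C.3 Proof of Theorem 3.1

We use the Fan–Glicksberg theorem [7, 9]. It states that a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point, provided its graph is closed and its values are nonempty and convex.

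Set $\Phi(a)=\mathcal B\cap V_N'[a]$. Every $b\in\Phi(a)$ satisfies $\|b\|_I\le A$. By Lemmas C.1 and C.2, $b$ and $b'$ are bounded on each compact set, uniformly in $a$ and $b$. Hence $\bigcup_{a\in\mathcal K}\Phi(a)$ is relatively compact in the Fréchet space $C(\mathbb R)$. Its closed convex hull $\mathcal C$ is compact and contained in $\mathcal K$, and $\Phi$ maps $\mathcal C$ into subsets of $\mathcal C$.

To see that the graph is closed, let $a_i\to a$ and $b_i\to b$ with $b_i\in\Phi(a_i)$. Then $b\in\mathcal B$. Along a subsequence, the coefficients of $b_i$ and the eigenvalues $\lambda_n[a_i]$ converge, and $\psi_n[a_i]\to\phi_n$ in $C^1_{\rm loc}$ for each $n\le N$.

The limit $\phi_n$ is nonzero, grows polynomially and solves an eigenvalue equation for $\mathcal L_a$. It is therefore an eigenfunction. Its zeros are simple and persist under the approximation, so it has at most $n$ of them. By (S4), $\phi_n\in V_n[a]$. Thus $b\in\Phi(a)$.

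We obtain a fixed point $a\in\mathcal B\cap V_N'[a]$. If $a\in C^j$, its eigenfunctions are in $C^{j+2}$, so $a\in C^{j+1}$. Hence $a$ is smooth. The remaining claims follow from Step 1 of Sec. 3 and Lemma C.1. ∎

## D Density of finite-mode potentials

### D.1 Approximation on the core

**Lemma D.1.** *Let $J\supset I$ be a compact interval and let $B>0$. There is $C$ with the following property. Suppose that $a\in\mathcal A$ satisfies $a\le B$ on $J$, and that $\phi$ is $B$-Lipschitz on $\mathbb R$ and vanishes outside $J$. Then for each $n\ge2$ there is $g\in V_n''[a]$ with*

$$\|g-a^2\phi\|_J\le C\lambda_{n+1}^{-1/4}.$$

*Proof.* Define $\chi$ by $\chi''=a^2\phi$ and $\chi(0)=\chi'(0)=0$. Both $\chi$ and $F=\mathcal L\chi=\phi-z\chi'$ are Lipschitz on $\mathbb R$, with uniformly bounded constants. So $\chi$ lies in the domain of $\mathcal L$, and $\mathcal E(F)\le C$.

Put $h=\chi-P_n\chi$ and $R=\mathcal Lh=F-P_nF$. Writing $\|\cdot\|$ for the norm of $L^2(w)$, the spectral theorem gives

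$$\lambda_{n+1}\|R\|^2\le\mathcal E(R)\le\mathcal E(F)\le C .$$

On $J$, the weights $w$ and $e^{-S}$ are bounded above and below. The one-dimensional Sobolev inequality therefore yields

$$\|R\|_J^2\le C\big(\|R\|^2+\|R\|\,\mathcal E(R)^{1/2}\big)\le C\lambda_{n+1}^{-1/2}.$$

By (S2), $e^{-S(z)}h'(z)=-\int_z^\infty Rw$, so $\|h'\|_J\le C\|R\|$. Since $h''=a^2(R+zh')$, the function $g=(P_n\chi)''$ satisfies the stated bound. ∎

### D.2 Growth outside the core

The next lemma says that $T_N$, which is bounded by one on $I$, becomes large just outside $I$. The statement is uniform even when $a$ is very large there.

**Lemma D.2.** *Let $\eta\in(0,1]$ and $M>0$. There is $N_0$ such that, for all $N\ge N_0$ and $a\in\mathcal A$,*

$$\|T_N\|_{[q,q+\eta]}\ge M\qquad\text{and}\qquad\|T_N\|_{[p-\eta,p]}\ge M .$$

*Proof.* By reflection, it suffices to prove the first bound. If it fails, there are $a_i\in\mathcal A$ and $N_i\to\infty$ such that, by Lemma B.2(b),

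$$\|g\|_{[q,q+\eta]}\le M\|g\|_I\qquad\text{for all }g\in V_{N_i}''[a_i]. \tag{9}$$

**Case 1: for some $\delta\in(0,\eta]$, the values $a_i(q+\delta)$ are bounded along a subsequence.** By (QM), this subsequence is uniformly bounded on $J=[p,q+\delta]$. Let $\phi$ be a tent function of height one supported on $[q,q+\delta]$. Lemmas D.1 and C.1 give $g_i\in V_{N_i}''[a_i]$ with $\|g_i-a_i^2\phi\|_J\to0$. Then $\|g_i\|_I\to0$, while $\|g_i\|_{[q,q+\delta]}\ge\alpha^2/4-o(1)$. This contradicts (9).

**Case 2: $a_i(z)\to\infty$ for every $z\in(q,q+\eta]$.** Fix $n\ge2$, and write $f_i=\psi_n[a_i]$ and $\mu_i=\lambda_n[a_i]$. Along a subsequence, $\mu_i\to\mu\geq1$ and $f_i\to f$ in $C^1_{\rm loc}$.

By Lemma C.1(i), $zf_i'-\mu_if_i=a_i^{-2}f_i''$ tends to zero on $(q,q+\eta]$. Hence $zf'=\mu f$ on $[q,q+\eta]$, and

$$f'(q+\eta)=(1+\eta/q)^{\mu-1}f'(q),\qquad f(q)=qf'(q)/\mu . \tag{10}$$

On $I$, set $Y_i=\mu_if_i^2+f_i'^2$. The eigenvalue equation gives

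$$|Y_i'|\le C\sqrt{\mu_i}\,Y_i,\qquad |f_i''|\le C\sqrt{\mu_iY_i},$$

where $C$ is independent of both $i$ and $n$. We have $Y_i(0)\ge1$ and $Y_i(q)\to(1+q^2/\mu)f'(q)^2$. Gronwall's inequality therefore shows that $f'(q)\ne0$ and that

$$\limsup_i\|f_i''\|_I\le Ce^{C\sqrt\mu}\,|f'(q)| .$$

Apply (9) to $g=f_i''$, integrate over $[q,q+\eta]$ and use (10). We obtain

$$(1+\eta/q)^{\mu-1}-1\le CMe^{C\sqrt\mu}.$$

This is false for large $\mu$. Since $\mu\ge\inf_a\lambda_n$, taking $n$ large gives a contradiction. ∎

### D.3 A self-consistent approximation

**Proposition D.3.** *Let $a_0\in C^\infty(\mathbb R)$ be positive, with $a_0'$ supported in $I$. Put $\alpha=\frac12\min a_0$ and $A=2\max a_0$, and let $0<\varepsilon\le\alpha/(q-p)$. Then there is a smooth $a\in\mathcal A$ that satisfies (4) for some $N$, with*

$$a(0)=a_0(0),\qquad\|a'-a_0'\|_I\le\varepsilon .$$

*Proof.* Let

$$\mathcal K=\{a\in\mathcal A:\ a(0)=a_0(0),\ \ a-a_0\text{ is }\varepsilon\text{-Lipschitz on }I\}.$$

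This set is closed and convex, and it contains $a_0$. We apply Theorem 3.1 with $\mathcal B=\mathcal K$. It suffices to find one $N$ such that $\mathcal K\cap V_N'[a]\ne\emptyset$ for all $a\in\mathcal K$.

**Step 1: Approximation on $I$.** The functions $a_0'/a^2$, for $a\in\mathcal K$, are uniformly Lipschitz and vanish outside $I$. By Lemmas D.1 and C.1, there is $n\ge2$ such that every $a\in\mathcal K$ admits $g\in V_n''[a]$ with $\|g-a_0'\|_I\le\varepsilon/2$.

Put $\Gamma=\|a_0'\|_I+\varepsilon$. By Lemma B.2(b), $|g|\le\Gamma|T_n|$ on both tails. By Lemmas C.1 and C.2, there is $D$, independent of $a$, with $|T_n|\le D$ on $[p-1,q+1]$.

**Step 2: Domination in the tails.** Choose $\eta\in(0,1]$ with $\Gamma D\eta\le\alpha/3$. Apply Lemma D.2 with $M=2\Gamma D/\varepsilon$, and fix an odd $N\ge\max(n,N_0)$.

Each of the intervals $[q,q+\eta]$ and $[p-\eta,p]$ then contains a point where $|T_N/T_n|\ge2\Gamma/\varepsilon$. By Lemma B.2(c),

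$$\tfrac\varepsilon2|T_N|\ge\Gamma|T_n|\ge|g|\qquad\text{outside }(p-\eta,q+\eta). \tag{11}$$

**Step 3: The corrected function.** Define

$$b(z)=a_0(0)+\int_0^z\big(g+\tfrac\varepsilon2T_N\big).$$

Since $V_N'[a]$ contains the constants, $b\in V_N'[a]$. On $I$ we have $|b'-a_0'|\le\varepsilon$. Hence $|b-a_0|\le\alpha$ there, and $b$ satisfies (BC).

On $[q,\infty)$, the function $T_N$ is positive. So $b'\ge-\Gamma D$ on $[q,q+\eta]$, and $b'\ge0$ beyond $q+\eta$ by (11). For $q\le z\le y$, it follows that

$$b(z)\ge\tfrac23\alpha,\qquad b(y)\ge b(z)-\tfrac13\alpha\ge\tfrac12b(z).$$

Because $N$ is odd, $T_N$ is negative on $(-\infty,p]$, and the mirror argument applies there. Thus $b$ satisfies (QM), and $b\in\mathcal K$. ∎

### D.4 Proof of Theorem 4.1

Translate $x$ so that $\psi_1(0)=0$, and choose the sign so that $\psi_1'>0$. Then $z=\psi_1(x)$ is a diffeomorphism from $\mathbb R$ onto an open interval containing $0$.

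Let $a_U=(\psi_1^{-1})'$ on that interval. In the coordinate $z$, the generator is $a_U^{-2}\partial_z^2-z\partial_z$. By (3), after adding a constant to $U$, formula (2) with $a=a_U$ returns $U$. In particular,

$$e^{-S_{a_U}(\psi_1(x))}=e^{-U(x)}\psi_1'(x).$$

Fix $R>0$. Choose a smooth positive $a_0$ on $\mathbb R$ that agrees with $a_U$ on $I_0=\psi_1([-R-1,R+1])$ and has compactly supported derivative. Choose $I$ to contain $I_0$ and that support. Let $a_\varepsilon$ be given by Proposition D.3, and put $U_\varepsilon=U_{a_\varepsilon}$. This potential is finite-mode, and its spectral gap is $1$.

As $\varepsilon\to0$, we have $a_\varepsilon\to a_U$ in $C^1(I_0)$. By (2) and (3), $U_\varepsilon\to U$ in $C^1([-R,R])$. Moreover $\xi_{a_\varepsilon}^{-1}(R)\to\psi_1(R)$, so (6) gives

$$\limsup_{\varepsilon\to0}\int_R^\infty e^{-U_\varepsilon}dx\le\frac{e^{-U(R)}\psi_1'(R)}{\psi_1(R)} .$$

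The right side tends to zero as $R\to\infty$, by (S2) and the monotonicity of $\psi_1$. The left tail is treated in the same way.

Now take $R=j$ and choose $\varepsilon$ small enough for each $j$. The resulting potentials satisfy $U_j\to U$ in $C^1_{\rm loc}$ and $e^{-U_j}\to e^{-U}$ in $L^1(\mathbb R)$. This proves all three claims. ∎

## E Structure and the sharp mode count

### E.1 Proof of Theorem 4.2

We have $x=\sum_{n\le m}c_n\psi_n$ with $c_m\ne0$ and $m\ge1$. So $U'=\sum_{n\le m}\lambda_nc_n\psi_n$ is a nonconstant element of $V_m$. By Lemma B.1, it has at most $m$ zeros. A function with $k$ local minima has at least $2k-1$ critical points, which gives $m\ge2k-1$.

For $n<m$, App. B shows that $\psi_n/\psi_m$ has a finite limit $\ell_n$ at $+\infty$. Thus $x/\psi_m$ is bounded near $+\infty$, and so $|\psi_m|\to\infty$. By (5) with $j=0$,

$$\frac{\psi_n'(x)}{\psi_m'(x)}=\frac{\lambda_n\int_x^\infty\psi_n\,d\pi}{\lambda_m\int_x^\infty\psi_m\,d\pi}\longrightarrow\frac{\lambda_n}{\lambda_m}\,\ell_n .$$

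L'Hôpital's rule gives $\ell_n=\lambda_n\ell_n/\lambda_m$, and hence $\ell_n=0$. The same holds at $-\infty$.

At both ends, therefore, $x\sim c_m\psi_m$ and $U'\sim\lambda_mc_m\psi_m$. This proves the limit. It also shows that $\psi_m$ has opposite signs at the two ends, so $m$ is odd by (S4). ∎

### E.2 Proof of Theorem 4.3

**Step 1: The fixed point.** Put $N=2k-1$, $I=[-1,1]$ and $\delta=e^{-H-1/2}$. Let $\mathcal K$ be the set of even functions in $\mathcal A(I,\delta,1)$. Let $\mathcal B$ consist of those $b\in\mathcal K$ that take the values $1,\delta,1,\dots,\delta,1$ at some points $t_1<\dots<t_N$ of $I$. Both sets are closed, and $\mathcal K$ is nonempty and convex.

Let $a\in\mathcal K$. By uniqueness in Lemma B.2, the only possible element of $\mathcal B\cap V_N'[a]$ is

$$b=\frac{1+\delta}2+\frac{1-\delta}2\,Q_N .$$

The space $V_N'[a]$ is invariant under reflection and $N$ is odd, so uniqueness also shows that $Q_N$ is even. Since $Q_1=1$, Lemma B.2 shows that $Q_N$ is positive and nondecreasing in $|z|$ on both tails. Hence $b\in\mathcal B$.

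Theorem 3.1 now gives $a\in\mathcal B$ such that $U=U_a$ is finite-mode of order at most $N$. By (2), $U$ is even.

**Step 2: Wells and barriers.** On $I$ we have $0\le S_a\le1/2$. Put $x_j=\xi_a(t_j)$. By (2),

$$U(x_j)\le\tfrac12\quad(j\text{ odd}),\qquad U(x_j)\ge H+\tfrac12\quad(j\text{ even}).$$

By Theorem 4.2, $U\to\infty$ at both ends. The $k-1$ points with even index cut the line into $k$ intervals, and each interval contains a local minimum of value at most $1/2$. Between consecutive such minima there is a local maximum of value at least $H+1/2$.

This gives $N$ critical points. By Theorem 4.2, there are no others, and the order is exactly $N$.

**Step 3: Separation of rates.** With orthonormal eigenfunctions, $\sum_n\lambda_nc_n^2=\int(\partial_xx)^2\,d\pi=1$. Therefore

$$\int U'^2\,d\pi=\sum_{n\le N}\lambda_n^2c_n^2\le\lambda_N .$$

By (BC) and (6), $Z=\int e^{-U}dx=\int w_a\,dz\le4$. Also $\int_{\xi_a(I)}e^U dx=\int_Ie^{S_a}dz\le2\sqrt e$. The variation of $U$ between $x_1$ and $x_3$ is at least $2H$, so Cauchy–Schwarz gives

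$$4H^2\le\Big(\int_{\xi_a(I)}|U'|\,dx\Big)^2\le Z\lambda_N\int_{\xi_a(I)}e^U dx\le8\sqrt e\,\lambda_N .$$

Since $\lambda_1=1$ and $8\sqrt e<16$, we conclude that $\lambda_N/\lambda_1\ge H^2/4$. ∎
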